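# Model-based Offline Policy Optimization without an Error Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee of MOPO (Yu et al., 2020) rests on an oracle that bounds the error of a learned model at every state and action. Training a model does not supply such a bound. At best it controls the average error along the behavior policy's trajectories. We show that this average is enough. Our algorithm takes one fitted model, of arbitrary origin, whose simulated behavior episodes are within Hellinger distance $\alpha$ of the real ones, and solves $O(1+\log(1/\alpha))$ convex programs in it. Against every policy with concentrability $C$ and total variance $\sigma^2$, it loses $O(\sigma\sqrt C\alpha+H^{3/2}C\alpha^2)$, where $H$ is the effective horizon. For general model classes, this leading term was previously obtained by max-min optimization over a realizable class. Both terms are optimal, including the exponent $3/2$. When an error oracle is available, the same policy satisfies MOPO's inequality, as well as a stronger one that charges the oracle's penalty only to the comparator's uncovered occupancy.

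## 1 Introduction

Model-based offline reinforcement learning (RL) fits dynamics $\hat T$ to logged data and then optimizes a policy in the fitted model. Yu et al. [1] keep the optimizer from exploiting model errors by subtracting a penalty $\lambda u(s,a)$ from the reward. If $u$ bounds the model error everywhere, their main theorem gives

$$\eta_M(\hat\pi)\ \ge\ \sup_\pi\{\eta_M(\pi)-2\lambda\epsilon_u(\pi)\}.\tag{1}$$

Here $\eta_M$ is the true return, and $\epsilon_u(\pi)$ is the expected discounted sum of $u$ when $\pi$ runs in the model.

The weak point of (1) is the function $u$. A model that generalizes well can still be wrong at any individual rare state, and in a large problem every state may be rare. Later theory avoids $u$ by retaining all members of a model class that fit the data and maximizing the worst-case return over them [5, 6]. This requires a class of bounded complexity that contains the truth, and a generally nonconvex max-min problem over that class.

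We ask what can be guaranteed from **one** fitted model that is known only to imitate the behavior data well.

Our main contribution is an answer that is sharp up to absolute constants. The model can simulate the behavior policy, and so it provides its own estimate of where the data lie. We prove that some valid penalty has a small average under this simulated distribution. The penalty is unknown, so we plan against all penalties with that average. A risk-averse backup makes the result adapt to the comparator's variance, and a change of variables makes the problem convex. The resulting Theorem 4.4 contains (1), with the same constant, and remains informative when (1) is vacuous. Theorem 5.1 gives matching lower bounds.

## 2 Related Work

**Pointwise uncertainty.** Petrik et al. [3] analyze reward-adjusted and robust planning with known pointwise errors. MOPO [1] treats general integral probability metrics, and MOReL [2] halts at uncertain pairs. Jin et al. [4] bound the loss by the uncertainty along the comparator's true trajectories. These guarantees need pointwise error bounds. In tabular problems, count-based bounds give minimax rates [7].

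**Pessimism over a model class.** Uehara and Sun [5] obtain single-policy coverage guarantees for realizable classes. The sharpest bound of this kind that we know is due to Wang et al. [6]. For $n$ finite-horizon episodes with returns in $[0,H]$, it is $O(\sigma\sqrt{C\ell/n}+HC\ell/n)$, where $\ell=\log(|\mathcal M|/\delta)$. We obtain the discounted analogue of its leading term from a single model, without access to a class. Our second term is larger by a factor $\sqrt H$, and we prove that this is necessary given only a model and its accuracy. Unlike [6], we need a known or fitted behavior policy.

**Planning with average error.** The batch guarantee of Ross and Bagnell [8] accepts an arbitrary fitted model, but it also needs coverage of the learned policy. Other methods restrict planning using an estimated data density [9, 10, 12]. The clipped occupancies of [10] and the model-based trusted occupancies of [11] are the closest precursors of our penalty budget. To our knowledge, the optimal horizon dependence for this problem was not known. Foster et al. [13] use trajectory-level Hellinger error to analyze imitation, where the comparator is the behavior policy itself.

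**Borrowed tools.** We use a mean-variance inequality of the kind in [14], the total-variance argument of [15], and the risk-sensitive recursion of [16]. Our exponential change of variables is related to [17]. Lemma 4.1 uses the level-set argument from the proof of Cheeger's inequality. Our lower bound exploits the gap between diffusive and directed motion, familiar from nonreversible sampling [18].

## 3 Preliminaries

Let $M=(\mathcal S,\mathcal A,T,r,\mu_0,\gamma)$ be an MDP with known $\mu_0$ and known rewards in $[0,1]$. Put $H=1/(1-\gamma)$. The spaces are finite, and no bound depends on their sizes. Policies are stationary and may randomize. We write $x=(s,a)$, $T_x=T(\cdot\mid x)$, and $Pf$ for the mean of $f$ under $P$.

The true value functions are $V_M^\pi$ and $Q_M^\pi$, and $\eta_M(\pi)=\mu_0V_M^\pi$. Replacing $T$ by the fitted dynamics $\hat T$ gives $\hat M$.

An *episode* starts from $\mu_0$ and ends after each action with probability $1-\gamma$. Its law under policy $\pi$ and dynamics $P$ is $\mathbb P_P^\pi$. The expected number of visits to $x$ is the discounted occupancy $\rho_P^\pi(x)$, which has total mass $H$. For the behavior policy $\pi^B$ and an estimate $\hat\pi^B$ of it, set

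$$\nu=\rho_T^{\pi^B},\qquad \hat\nu=\rho_{\hat T}^{\hat\pi^B}.$$

The learner can compute $\hat\nu$ but not $\nu$. The squared Hellinger distance is $h^2(P,Q)=1-\sum\sqrt{PQ}$, and $e(x)=h^2(T_x,\hat T_x)$ is the unknown local error.

**Assumption 3.1 (average accuracy).** A number $\alpha\in(0,1]$ is known such that $h(\mathbb P_T^{\pi^B},\mathbb P_{\hat T}^{\hat\pi^B})\le\alpha$.

**Assumption 3.2 (the hypotheses of [1]).** For a function class $\mathcal F$, a known $c>0$ and a known function $u$, we have $V_M^\pi\in c\mathcal F$ for all $\pi$, and $\sup_{f\in\mathcal F}|T_xf-\hat T_xf|\le u(x)$ for all $x$. Put $\lambda=\gamma c$.

The *total variation case* is $\mathcal F=[0,1]^{\mathcal S}$ and $c=H$. In this case $u\equiv1$ is always valid. Likewise $\alpha=1$ is always valid. Our results therefore apply when only one of the two kinds of information is available.

## 4 Budgeted Model-Based Offline Policy Optimization

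We first show that average accuracy confines the serious errors to a set that is rarely entered (Section 4.1). We then optimize a policy without knowing this set (Section 4.2), and discuss how to obtain $\alpha$ (Section 4.3). Deferred proofs are in Appendix B.

### 4.1 Quantifying the uncertainty: from episodes to transitions

The measures $\nu$ and $\hat\nu$ need not be comparable. The model can invent a region, enter it with probability $\alpha^2$, and remain there for $H$ steps. The next lemma shows that the exceptional region can be chosen so that the expected number of *entries* is only $O(\sqrt H\alpha^2)$.

For a set $B$ of states and pairs, call $x=(s,a)$ *$B$-good* if $s\notin B$ and $x\notin B$.

**Lemma 4.1 (Exceptional set).** Under Assumption 3.1 there is a set $B\subseteq\mathcal S\cup(\mathcal S\times\mathcal A)$ with the following properties.

(a) On $B$-good pairs $\nu\le8\hat\nu$, and $\gamma\sum_{x\text{ good}}\nu(x)e(x)\le4\alpha^2$.

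(b) The other pairs have total $\nu$-mass at most $64H\alpha^2$.

(c) The flow into $B$ satisfies

$$\mu_0(B)+\sum_{s\notin B,\ (s,a)\in B}\nu(s,a)+\gamma\sum_{x\text{ good}}\nu(x)T_x(B)\ \le\ 128\sqrt H\alpha^2.$$

There is also a set $\hat B$ with the same properties after exchanging $(T,\nu)$ and $(\hat T,\hat\nu)$.

On good pairs, Hellinger errors can be traded against variances (Appendix A). The following version of the telescoping lemma absorbs those variances.

**Lemma 4.2 (Telescoping with variance).** Fix dynamics $P$, a policy $\pi$ and a set $X$ of pairs. Let $\rho$ be the occupancy of episodes stopped at their first visit to $X$, counting that visit. Let $U:\mathcal S\to[0,H]$, $q\ge0$ and $0\le\kappa\le1/(4H)$ satisfy, for all $s$,

$$U(s)\le\sum_a\pi(a\mid s)\Big[q(x)+\mathbf 1_{x\notin X}\,\gamma\big(P_xU+\kappa\operatorname{Var}_{P_x}U\big)\Big].$$

Then, with $A=\sum_x\rho(x)q(x)$,

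$$\mu_0U\le A+4\kappa H\min\{A,H\}.$$

### 4.2 Policy optimization against a penalty budget

For $\theta>0$, define the risk-averse mean $R_\theta(P,f)=-\theta^{-1}\log P e^{-\theta f}$. Given a budget $b$, consider the following program.

$$\text{Minimize }\mu_0V\quad\text{over }V\ge0,\ p\ge0\quad\text{with }\sum_x\hat\nu(x)p(x)\le b,$$

subject, for every $x=(s,a)$, to

$$e^{-\theta V(s)}\le e^{-\theta[r(x)+\gamma R_\theta(\hat T_x,V)]}+\theta p(x),\tag{R}$$

$$e^{-\theta V(s)}\le e^{-\theta[r(x)-\lambda u(x)+\gamma\hat T_xV]}.\tag{M}$$

Constraint (M) is the Bellman inequality of MOPO. Constraint (R) is a risk-averse Bellman inequality whose penalty $p$ is chosen adversarially within the budget.

The program is convex in $(Z,p)$, where $Z=e^{-\theta V}\in(0,1]^{\mathcal S}$. Indeed, the objective is $-\theta^{-1}\mu_0\log Z$, and the two right sides are the concave functions

$$e^{-\theta r(x)}(\hat T_xZ)^\gamma+\theta p(x),\qquad e^{-\theta(r(x)-\lambda u(x))}\prod_{s'}Z(s')^{\gamma\hat T_x(s')}.$$

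The point $V\equiv2H$, $p=0$ satisfies (R) and (M) strictly, so optimal Lagrange multipliers for these constraints exist. Truncating $V$ and then $p$ at $H$ preserves feasibility. Hence there is an optimal solution with $V\le H$.

**Algorithm 1.** For each $\theta=2^{-j}/(24H)$, with $j=0,\dots,\lceil\log_2(1/\alpha)\rceil$, solve two programs:

| Type | Constraints | Budget $b$ | Score, if the optimal value is $L$ |
|---|---|---|---|
| I | (R) and (M) | $40\alpha^2/\theta+64H^2\alpha^2$ | $L$ |
| II | (R) only | $40\alpha^2/\theta+256H^{3/2}\alpha^2$ | $L-b$ |

In each program, let $w(s,a)$ be the sum of the multipliers of the constraints at $(s,a)$. Its policy is proportional to $w(s,\cdot)$, and is arbitrary where $w(s,\cdot)=0$. Return the policy $\hat\pi$ with the highest score.

**Lemma 4.3 (Scores are conservative).** Under Assumptions 3.1 and 3.2, the true return of each program's policy is at least its score.

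**Theoretical guarantees.** For a comparator $\pi$ and a level $C\ge0$, define

$$\epsilon_{u,C}(\pi)=\sum_xu(x)\big(\rho_{\hat T}^\pi(x)-C\hat\nu(x)\big)_+,\qquad \epsilon^{\rm true}_{u,C}(\pi)=\sum_xu(x)\big(\rho_T^\pi(x)-C\nu(x)\big)_+.$$

Thus $\epsilon_{u,0}$ is the quantity $\epsilon_u$ in (1).

Let $\zeta_C(\pi)$ be the probability that a true episode of $\pi$ visits a pair with $\rho_T^\pi(x)>C\nu(x)$. It vanishes once $C$ reaches the concentrability coefficient $C^\pi=\max_x\rho_T^\pi(x)/\nu(x)$. Finally, define the total variance

$$\sigma_\pi^2=\gamma\sum_x\rho_T^\pi(x)\operatorname{Var}_{T_x}V_M^\pi.$$

The proof of Lemma 4.2 shows that $\sigma_\pi^2\le\min\{H^2,2H\eta_M(\pi)\}$.

**Theorem 4.4.** There is an absolute constant $K$ such that, under Assumptions 3.1 and 3.2, the output of Algorithm 1 satisfies the following for all policies $\pi$ simultaneously.

(i) For $C=0$ and for every $C\ge1$,

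$$\eta_M(\hat\pi)\ \ge\ \eta_M(\pi)-2\lambda\epsilon_{u,C}(\pi)-K\big(H\sqrt C\alpha+H^2C\alpha^2\big).\tag{2}$$

In the total variation case, (2) also holds with $\epsilon^{\rm true}_{u,C}$ in place of $\epsilon_{u,C}$.

(ii) For every $C\ge1$,

$$\eta_M(\hat\pi)\ \ge\ \eta_M(\pi)-2H\zeta_C(\pi)-K\big(\sigma_\pi\sqrt C\alpha+H^{3/2}C\alpha^2\big).\tag{3}$$

**Interpretation.** At $C=0$, inequality (2) is exactly (1). Its second form gives the true-occupancy bound of the type in [3, 4]. For larger $C$, occupancy up to $C$ times that of the behavior policy is exempt from the penalty. A comparator may still leave the data, and it pays $u$ only on the excess.

Inequality (3) uses no error oracle. Its coverage and variance are those of the *true* MDP, although the algorithm sees only the model. Neither $C$ nor $\sigma_\pi$ is an input. For deterministic true dynamics, $\sigma_\pi=0$ and the loss against a covered policy is quadratic in $\alpha$.

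One cannot obtain (3) by deriving a pointwise bound from Assumption 3.1 and substituting it in (1). Changing the single row $\hat T_x$ moves the episode law by at most $\hat\nu(x)$ in total variation, and hence in $h^2$. If $|\mathcal S|\ge2$, a total variation bound valid for all dynamics consistent with Assumption 3.1 therefore has $u(x)\ge1/2$ wherever $\hat\nu(x)\le\alpha^2$. When all pairs are this rare, (1) is vacuous.

### 4.3 Obtaining the accuracy from data

By the chain rule and $h^2\le\mathrm{KL}/2$, Assumption 3.1 holds whenever

$$\sum_x\nu(x)\Big[\log\frac{\pi^B(a\mid s)}{\hat\pi^B(a\mid s)}+\gamma\,\mathrm{KL}(T_x\,\|\,\hat T_x)\Big]\le2\alpha^2.$$

Any bound on the excess log-loss therefore suffices, however the model was trained. This also covers mixtures of behavior policies, since the stationary policy proportional to $\nu(s,\cdot)$ has the same occupancy $\nu$.

**Corollary 4.5.** Suppose a finite class $\mathcal M$ contains $(\pi^B,T)$. Fit $(\hat\pi^B,\hat T)$ by maximum likelihood on $n$ independent behavior episodes. Put $\ell=\log(|\mathcal M|/\delta)$, and run Algorithm 1 in the total variation case with $u\equiv1$ and $\alpha^2=\min\{1,\ell/n\}$. With probability at least $1-\delta$, for all $\pi$ with $C^\pi<\infty$,

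$$\eta_M(\pi)-\eta_M(\hat\pi)\le K\Big(\sigma_\pi\sqrt{C^\pi\ell/n}+H^{3/2}C^\pi\ell/n\Big).$$

*Proof.* Apply Markov's inequality to the square root of the likelihood ratio. A model at episode distance $h$ from the truth has at least the truth's likelihood with probability at most $(1-h^2)^n$. A union bound gives Assumption 3.1. Now apply (3) with $C=C^\pi\ge1$. ∎

The class is accessed only once, for fitting.

## 5 Lower Bounds

Could a different use of the same input reduce the remainders in Theorem 4.4? It could not, even with a known behavior policy and unlimited computation.

**Theorem 5.1.** There is an absolute constant $k>0$ with the following property. Let $H\ge8$, $C\ge8$, $\alpha\in(0,1]$ and $\sigma\in[0,H]$. In each case below there are an input to Algorithm 1, in the total variation case with $\hat\pi^B=\pi^B$, and dynamics $T_1,T_2$ that both satisfy Assumptions 3.1 and 3.2. They have optimal policies $\pi_1,\pi_2$ with the stated properties.

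(i) We have $\epsilon_{u,C}(\pi_i)=\epsilon^{\rm true}_{u,C}(\pi_i)=0$, and every policy is suboptimal under some $T_i$ by at least

$$k\min\{H,\ H\sqrt C\alpha+H^2C\alpha^2\}.$$

(ii) We have $u\equiv1$, $C^{\pi_i}\le C$ and $\sigma_{\pi_i}\le\sigma$, and every policy is suboptimal under some $T_i$ by at least

$$k\min\{H,\ \sigma\sqrt C\alpha+H^{3/2}C\alpha^2\}.$$

Both bounds also hold for randomized, history-dependent policies.

The exponent $3/2$ comes from a corridor of length about $\sqrt H$ in which the behavior policy walks at random. Few episodes reach the middle, but those that do visit it many times. The middle is thus well covered, although a model can be wrong there at little cost in episode distance.

## 6 Conclusion

One model with small average error supports single-policy coverage guarantees, without pointwise error bounds or optimization over a model class. Pointwise bounds, when available, are needed only for the uncovered part of a comparator's occupancy. We determined the optimal remainder in both situations.

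Three limitations remain. We treat finite spaces. The accuracy bound $\alpha$ must be supplied. Finally, our convex programs have size polynomial in $|\mathcal S|$ and $|\mathcal A|$, and are not single calls to a standard RL solver. Solving them with function approximation is left open.

## Broader Impact

This work is theoretical and reports no experiments. Its guarantees depend on a valid accuracy bound, and an underestimate of $\alpha$ can make an unsafe policy appear certified.

# Appendix

## A Reminders about Hellinger distance and risk-averse means

**Lemma A.1.** Let $P,Q$ be distributions with $h^2(P,Q)=d$. Let $0\le f\le H$ and $0<\theta\le1/(24H)$. Then:

(a) $Qf-\theta\operatorname{Var}_Qf\le R_\theta(Q,f)\le Qf-\frac\theta4\operatorname{Var}_Qf$.

(b) $|Pf-Qf|\le\theta\operatorname{Var}_Qf+4d/\theta$.

(c) $Pf-3\theta\operatorname{Var}_Pf-8d/\theta\le R_\theta(Q,f)\le Pf+10d/\theta$.

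(d) If $f\le g\le H$, then $0\le R_\theta(Q,g)-R_\theta(Q,f)\le2Q(g-f)$.

*Proof.* (a) For $|y|\le1$ we have $1+y+y^2/3\le e^y\le1+y+y^2$. Apply this to $y=-\theta(f-Qf)$ and take means. Then use $\log(1+z)\le z$, and $\log(1+z)\ge3z/4$ for $0\le z\le1/3$.

(b) Write $P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$ and sum against $f-Qf$. For every $t>0$, Cauchy–Schwarz gives

$$|Pf-Qf|\le2\sqrt{2d\operatorname{Var}_Qf}+2Hd\le t\operatorname{Var}_Qf+2d/t+2Hd.\tag{4}$$

Take $t=\theta$.

(c) The upper bound follows from (a) and (4) with $t=\theta/4$. Since $Q\le2P+2(\sqrt P-\sqrt Q)^2$, we have $\operatorname{Var}_Qf\le2\operatorname{Var}_Pf+4H^2d$. For the lower bound, combine this with (a), and with (b) after exchanging $P$ and $Q$.

(d) On $[0,H]^{\mathcal S}$, the gradient of $R_\theta(Q,\cdot)$ lies between $0$ and $e^{\theta H}Q\le2Q$. ∎

## B Proofs

### B.1 Proof of Lemma 4.1

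Write $\mathbb P$ and $\hat{\mathbb P}$ for the two behavior episode laws. View an episode as a sequence of *nodes* $s_0,x_0,s_1,x_1,\dots$. For a finite sequence $z$, let $\mathbb P(z)$ be the probability that the episode begins with $z$. Extend $\nu$ to states by $\nu(s)=\sum_a\nu(s,a)$. Then $\nu(v)$ is the sum of $\mathbb P(z)$ over prefixes ending at the node $v$.

**Marking.** Call $z$ *marked* if some prefix $z'$ of $z$, possibly $z$ itself, has $\hat{\mathbb P}(z')<\mathbb P(z')/4$. Let $E$ be the event that the episode becomes marked, and put $\omega=\mathbb P(E)$. Summing over minimal marked prefixes gives $\hat{\mathbb P}(E)\le\omega/4$. By data processing,

$$2\alpha^2\ge\Big(\sqrt{\mathbb P(E)}-\sqrt{\hat{\mathbb P}(E)}\Big)^2\ge\omega/4,$$

so $\omega\le8\alpha^2$.

Let $\phi(v)$ be the fraction of $\nu(v)$ contributed by marked prefixes, with $\phi(v)=0$ if $\nu(v)=0$. From the moment of marking, an episode visits at most $2H$ nodes in expectation. Hence $\sum_v\nu(v)\phi(v)\le2H\omega$, and

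$$\sum_{v:\ \phi(v)>1/4}\nu(v)\le8H\omega.\tag{5}$$

We will take $B=\{\phi>t\}$ for some $t\in[1/4,1/2]$. Then (b) follows from (5).

**Good pairs.** Let $m(x)$ be the sum of $\sqrt{\mathbb P(z)\hat{\mathbb P}(z)}$ over prefixes ending at $x$. At a good pair, unmarked prefixes carry at least half of $\nu(x)$. Each of them has $\mathbb P(z)\le4\hat{\mathbb P}(z)$. Thus $\nu(x)\le8\hat\nu(x)$ and $\nu(x)\le4m(x)$.

Put $|m|=\sum_xm(x)$. Both processes stop after a pair with probability $1-\gamma$, so

$$(1-\gamma)|m|=1-h^2(\mathbb P,\hat{\mathbb P})\ge1-\alpha^2.$$

Decompose each prefix by its last transition, and use $\sum_a\sqrt{\pi^B(a\mid s)\hat\pi^B(a\mid s)}\le1$. This gives

$$|m|\le1+\gamma\sum_xm(x)(1-e(x)).$$

Therefore $\gamma\sum_xm(x)e(x)\le\alpha^2$, which proves (a).

**Entries.** Add a source node, with $\phi=0$, that precedes $s_0$. Let $f(v,v')$ be the expected number of traversals of the edge $v\to v'$ under $\mathbb P$. Every other node $v$ has inflow $\nu(v)$ and outflow at most $\nu(v)$.

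Let $g(v')$ be the probability that marking first occurs at $v'$, so that $\sum g=\omega$. Given the current node, the next step is independent of whether the current prefix is marked. Hence

$$\nu(v')\phi(v')=\sum_vf(v,v')\phi(v)+g(v').$$

Expanding the square and using this identity,

$$\begin{aligned}\sum_{v,v'}f(v,v')\big(\phi(v')-\phi(v)\big)^2&\le2\sum_v\nu(v)\phi(v)^2-2\sum_{v,v'}f(v,v')\phi(v)\phi(v')\\&=2\sum_vg(v)\phi(v)\le2\omega.\end{aligned}\tag{6}$$

Draw $t$ uniformly from $[1/4,1/2]$. The edge $v\to v'$ enters $\{\phi>t\}$ with probability at most $4|\phi(v')-\phi(v)|\,\mathbf 1\{\phi(v')>1/4\}$. By Cauchy–Schwarz, (5) and (6), the expected entering flow is at most

$$4\sqrt{2\omega}\sqrt{8H\omega}=16\sqrt H\omega\le128\sqrt H\alpha^2.$$

Some $t$ meets this bound. Every term in (c) is flow along an entering edge, so (c) follows. Assumption 3.1 is symmetric in the two processes, which gives $\hat B$. ∎

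### B.2 Proof of Lemma 4.2

The state marginal of $\rho$ satisfies $\rho(s)=\mu_0(s)+\gamma\sum_{x\notin X}\rho(x)P_x(s)$. Define

$$y(s)=\gamma\sum_a\pi(a\mid s)\mathbf 1_{x\notin X}P_xU,\qquad \Sigma=\gamma\sum_{x\notin X}\rho(x)\operatorname{Var}_{P_x}U,\qquad A'=A+\kappa\Sigma.$$

The flow equation and the hypothesis give

$$\mu_0U=\sum_s\rho(s)(U-y)(s)\le\sum_s\rho(s)(U-y)_+(s)\le A'.$$

By Jensen's inequality, $y(s)^2\le\gamma\sum_a\pi(a\mid s)\mathbf 1_{x\notin X}(P_xU)^2$. Apply the flow equation to $U^2$, and use $U^2-y^2\le2H(U-y)_+$. This gives

$$\Sigma\le\sum_s\rho(s)(U^2-y^2)(s)-\mu_0(U^2)\le2HA'-(\mu_0U)^2.\tag{7}$$

Hence $A'\le A/(1-2\kappa H)\le(1+4\kappa H)A$. This proves the claim if $A\le H$. If $A>H$, use $\mu_0U\le H<A$. ∎

With $P=T$, $U=V_M^\pi$, $q=r$, $\kappa=0$ and $X=\emptyset$, inequality (7) gives $\sigma_\pi^2\le2H\eta_M(\pi)-\eta_M(\pi)^2\le H^2$.

### B.3 Proof of Lemma 4.3

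Fix a program, with optimal value $L$, summed multipliers $w$ and policy $\pi_w$.

**Claim.** Let $W$ and $Q$ take values in $[0,H]$, with $W(s)=\sum_a\pi_w(a\mid s)Q(s,a)$. Suppose that some $p^\circ\ge0$ within the budget satisfies

$$Q(x)\ge r(x)+\gamma R_\theta(\hat T_x,W)-p^\circ(x)\quad\text{for all }x.\tag{8}$$

For type I, suppose also that $Q(x)\ge r(x)-\lambda u(x)+\gamma\hat T_xW$. Then $L\le\mu_0W$.

To prove this, note that $y\mapsto e^{-\theta y}$ is decreasing and is $\theta$-Lipschitz on $[0,\infty)$. So at $(W,p^\circ)$, the right side of each constraint at $x$ is at least $e^{-\theta Q(x)}$. By strong duality, $L$ is the infimum of the Lagrangian over $V\ge0$ and penalties within the budget. Thus

$$L\le\mu_0W+\sum_{s,a}w(s,a)\big(e^{-\theta W(s)}-e^{-\theta Q(s,a)}\big).$$

For each $s$, the sum over $a$ is nonpositive by Jensen's inequality. This proves the claim.

**Type I.** Take $W=V_M^{\pi_w}$, $Q=Q_M^{\pi_w}$ and

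$$p^\circ(x)=\begin{cases}10\gamma e(x)/\theta,&x\text{ is }\hat B\text{-good},\\H,&\text{otherwise}.\end{cases}\tag{9}$$

Lemma A.1(c) gives (8), and Assumption 3.2 gives the additional inequality. By Lemma 4.1(a,b),

$$\sum_x\hat\nu(x)p^\circ(x)\le40\alpha^2/\theta+64H^2\alpha^2=b.$$

Hence $L\le\eta_M(\pi_w)$.

**Type II.** Use the same $W$ and $Q$ at states outside $\hat B$. Set both to $H$ at states in $\hat B$. Put

$$p^\circ(x)=\begin{cases}0,&s\in\hat B,\\H,&s\notin\hat B,\ x\in\hat B,\\10\gamma e(x)/\theta+2\gamma H\hat T_x(\hat B),&x\text{ is }\hat B\text{-good}.\end{cases}$$

In the first two cases, (8) holds because $r+\gamma R_\theta\le H$. In the third, Lemma A.1(d,c) gives

$$R_\theta(\hat T_x,W)\le T_xV_M^{\pi_w}+10e(x)/\theta+2H\hat T_x(\hat B),$$

which implies (8). By Lemma 4.1(a,c), $p^\circ$ is within the budget. Therefore

$$L\le\mu_0W\le\eta_M(\pi_w)+H\mu_0(\hat B)\le\eta_M(\pi_w)+b.\qquad∎$$

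### B.4 Proof of Theorem 4.4

By Lemma 4.3, it suffices to find a program with a large enough score. Fix $\theta$ and a program. Let $(V,p)$ be an optimal solution with $V\le H$, and put $L=\mu_0V$. On $[0,H]$, the derivative of $e^{-\theta y}$ has magnitude at least $\theta/2$. So (R) implies

$$V(s)\ge r(x)+\gamma R_\theta(\hat T_x,V)-2p(x).\tag{10}$$

**Part (i), model occupancy.** Use type I. Let $\rho=\rho_{\hat T}^\pi$ and $\chi=\min\{1,C\hat\nu/\rho\}$, with $\chi=0$ where $\rho=0$. Then $\chi\rho\le C\hat\nu$ and $\sum(1-\chi)\rho u=\epsilon_{u,C}(\pi)$.

Put $U=H-V$, and recall that $H=1+\gamma H$. By (M), (10) and Lemma A.1(a),

$$U(s)\le1-r(x)+\gamma\hat T_xU+\min\big\{\lambda u(x),\ 2p(x)+\gamma\theta\operatorname{Var}_{\hat T_x}U\big\}.$$

Bound the minimum by the average of its entries with weights $1-\chi$ and $\chi$. Lemma 4.2, with $X=\emptyset$ and $\kappa=\theta$, gives

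$$H-L\le H-\eta_{\hat M}(\pi)+\lambda\epsilon_{u,C}(\pi)+2Cb+4\theta H^2.$$

Next put $W=V_M^\pi$, and let $p^\circ$ be as in (9). Assumption 3.2 and Lemma A.1(b) give

$$Q_M^\pi(x)\le r(x)+\gamma\hat T_xW+\min\big\{\lambda u(x),\ p^\circ(x)+\gamma\theta\operatorname{Var}_{\hat T_x}W\big\}.$$

Averaging over $\pi$ and arguing in the same way,

$$\eta_M(\pi)\le\eta_{\hat M}(\pi)+\lambda\epsilon_{u,C}(\pi)+Cb+4\theta H^2.$$

Adding the two bounds yields

$$\eta_M(\pi)-L\le2\lambda\epsilon_{u,C}(\pi)+3Cb+8\theta H^2.\tag{11}$$

**Part (i), true occupancy.** Use type I again, with $U=H-V$. In the total variation case $V\in c\mathcal F$, so (M) gives

$$U(s)\le1-r(x)+\gamma T_xU+2\lambda u(x).$$

Let $p'=2p+8\gamma e/\theta$ on $B$-good pairs, and $p'=H$ elsewhere. By (10) and Lemma A.1(c),

$$U(s)\le1-r(x)+\gamma T_xU+p'(x)+3\gamma\theta\operatorname{Var}_{T_x}U.$$

Lemma 4.1(a,b) gives

$$\sum\nu p'\le16b+32\alpha^2/\theta+64H^2\alpha^2\le17b.$$

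Define $\chi$ as before, using $\rho_T^\pi$ and $\nu$. Average the two inequalities and apply Lemma 4.2 with $\kappa=3\theta$:

$$\eta_M(\pi)-L\le2\lambda\epsilon^{\rm true}_{u,C}(\pi)+17Cb+12\theta H^2.\tag{12}$$

If $C=0$, then $\chi=0$ and we may take $\kappa=0$ throughout. The last two terms of (11) and (12) then disappear. This proves (i) for $C=0$.

**Part (ii).** Use type II. Put $W=V_M^\pi$ and $U=(W-V)_+$, so that $0\le W-U\le V$. Use (10), monotonicity of $R_\theta$, and Lemma A.1(c) for $f=W-U$. Since $\operatorname{Var}(W-U)\le2\operatorname{Var}W+2\operatorname{Var}U$, we get

$$Q_M^\pi(x)-V(s)\le q_0(x)+\gamma\big(T_xU+6\theta\operatorname{Var}_{T_x}U\big),\tag{13}$$

where

$$q_0(x)=2p(x)+8\gamma e(x)/\theta+6\gamma\theta\operatorname{Var}_{T_x}W.$$

Let $X$ consist of the pairs that are not $B$-good, together with those where $\rho_T^\pi>C\nu$. Put $q=q_0$ off $X$ and $q=H$ on $X$. Use (13) off $X$ and $Q_M^\pi(x)-V(s)\le H$ on $X$. These upper bounds are nonnegative, so their average under $\pi$ bounds $U(s)$. Thus Lemma 4.2 applies with $\kappa=6\theta\le1/(4H)$, and

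$$\eta_M(\pi)-L\le\mu_0U\le2A.$$

It remains to bound $A$. Off $X$, the stopped occupancy satisfies $\rho\le\rho_T^\pi\le C\nu\le8C\hat\nu$. Hence

$$\sum_{x\notin X}\rho(x)q_0(x)\le16Cb+32C\alpha^2/\theta+6\theta\sigma_\pi^2.$$

The mass $\rho(X)$ is the probability that an episode of $\pi$ visits $X$. Outside an event of probability $\zeta_C(\pi)$, the episode uses only pairs with $\rho_T^\pi\le C\nu$. Such an episode can visit $X$ only by entering $B$. Its first entry uses an edge counted in Lemma 4.1(c), and $\pi$ traverses that edge in expectation at most $C$ times as often as $\pi^B$ does. For initial edges this uses $C\ge1$. Consequently,

$$\rho(X)\le\zeta_C(\pi)+128C\sqrt H\alpha^2.$$

Therefore $A\le17Cb+6\theta\sigma_\pi^2+H\zeta_C(\pi)$, and the score $L-b$ satisfies

$$\eta_M(\pi)-(L-b)\le2H\zeta_C(\pi)+35Cb+12\theta\sigma_\pi^2.\tag{14}$$

**Choosing $\theta$.** Let $C\ge1$. Set $\sigma=H$ in (11) and (12), and $\sigma=\sigma_\pi$ in (14). Put $\theta^*=\sqrt C\alpha/\sigma$, which is infinite if $\sigma=0$.

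Since $\theta^*\ge\alpha/H$, there is a largest grid point $\theta\le\theta^*$. It satisfies $1/\theta\le2/\theta^*+24H$. Thus

$$\theta\sigma^2\le\sigma\sqrt C\alpha,\qquad C\alpha^2/\theta\le2\sigma\sqrt C\alpha+24HC\alpha^2.$$

Substituting the budgets in (11), (12) and (14) proves (2) and (3). ∎

### B.5 Proof of Theorem 5.1

Each construction has three actions, a *fork* state, and two absorbing states, the *goal* and the *trap*. Only the goal gives reward. In the absorbing states, the behavior policy and the comparators take action 1. At the fork, action 3 leads to the trap, and action $i$ is optimal under $T_i$.

A policy that starts at the fork has the same first-action law under $T_1$ and $T_2$. So for some $i$, it fails to choose action $i$ with probability at least $1/2$.

**Two arms.** Suppose $\sqrt C\alpha\le1$. Start at the fork, give the goal reward $\sigma/H$, and let $u\equiv1$. The behavior policy takes actions 1 and 2 with probability $1/C$ each. In the model, each leads to the goal or the trap with equal probability.

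Under $T_i$, the success probability of action $i$ rises by $\Delta=\sqrt C\alpha/2$. The squared episode distance is at most $2\Delta^2/C\le\alpha^2$. The policy that takes action $i$ has occupancy ratio at most $C$, in both the model and the truth, and total variance at most $\sigma^2$. Every policy therefore loses at least

$$\gamma\sigma\sqrt C\alpha/4\tag{15}$$

under some $T_i$.

**Two cycles.** Give the goal reward 1, and put $a=\min\{\alpha^2,1/4\}$ and $q=\min\{1/2,CHa/4\}$. Add states $y_i,y_i'$ for $i=1,2$. The initial distribution has mass $q$ at the fork, $a$ at each $y_i$, and the rest at the goal.

In the model, action $i$ at the fork leads to $y_i$, and every action at $y_i$ leads to $y_i'$. At $y_i'$, action 1 returns to $y_i$ and the others lead to the goal. The behavior policy takes action 3 at the fork and action 1 elsewhere. Let $u=1$ at the states $y_1,y_2$, and $u=0$ elsewhere.

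Under $T_i$, all actions at $y_{3-i}$ lead to the trap. The two behavior episode laws differ only on episodes starting at $y_{3-i}$, so $h^2\le a\le\alpha^2$.

Let $\pi_i$ take action $i$ at the fork, action 1 at $y_1,y_2$, and action 2 at $y_1',y_2'$. In both the model and the truth, its occupancy of $(y_i,1)$ is at most $q+a\le CHa/2$. The behavior occupancy there is $a/(1-\gamma^2)\ge Ha/2$. At $(y_{3-i},1)$ its occupancy is $a$, which is at most the behavior occupancy. Both excess penalties therefore vanish. Under some $T_i$, every policy loses at least

$$q\gamma^3H/2=\Omega\big(\min\{H,H^2C\alpha^2\}\big).\tag{16}$$

**Two corridors.** Give the goal reward 1, let $u\equiv1$, and put

$$N=\lfloor\sqrt{H/2}\rfloor\ge2,\qquad \xi=4/C,\qquad q=\min\{1/4,\ CN\alpha^2/8\}.$$

Add two corridors with positions $1,\dots,2N-1$. In the model, action 1 moves right and the other actions move left. Leaving on the left leads to the trap, and leaving on the right leads to the goal. Action $i$ at the fork leads to position 1 of corridor $i$.

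The initial distribution has mass $q$ at the fork and $q\xi$ at position $2N-1$ of each corridor. The remaining mass, at least $1/2$, is at the goal. From the fork, the behavior policy enters each corridor with probability $\xi$. Inside a corridor it moves left or right with equal probability.

Under $T_i$, every action at position $N$ of corridor $3-i$ leads to the trap. By the gambler's ruin formula, a behavior episode reaches this position with probability at most $2q\xi/N\le\alpha^2$. Model and true episodes can be coupled until then, so Assumption 3.1 holds.

Let $\pi_i$ enter corridor $i$ and always move right. It is optimal from every initial state, and $\sigma_{\pi_i}=0$ because the dynamics are deterministic.

To check coverage, let $G(j,j')$ be the discounted Green's function of the behavior walk in the intact corridor, and let $\tau$ be its exit time. The matrix $G$ is symmetric, and $\mathbb E_j\tau=j(2N-j)\le H/2$. Hence

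$$\frac\gamma2\big[G(1,j)+G(2N-1,j)\big]=\mathbb E_j\gamma^\tau\ge1-\frac{\mathbb E_j\tau}{H}\ge\frac12.$$

It follows that

$$\nu(j)=q\xi\big[\gamma G(1,j)+G(2N-1,j)\big]\ge q\xi.$$

Each rightward pair in the intact corridor thus has behavior occupancy at least $q\xi/2$. Its occupancy under $\pi_i$ is at most $2q$, so the ratio is at most $4/\xi=C$. The ratio is $1/\xi$ at the fork. It is at most 2 at the goal and at the last position of the broken corridor. Thus $C^{\pi_i}\le C$.

From the fork, $\pi_i$ earns $\gamma^{2N}H\ge H/2$. After any other first action the goal is unreachable. Under some $T_i$, every policy loses at least

$$qH/4=\Omega\big(\min\{H,H^{3/2}C\alpha^2\}\big).\tag{17}$$

**Combining the bounds.** If $\sqrt C\alpha>1$, then (16) and (17) are both $\Omega(H)$, which proves (i) and (ii). Otherwise, for (i) choose the construction with the larger of (15), at $\sigma=H$, and (16). For (ii), choose the one with the larger of (15) and (17). ∎
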